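# On the Cost of Derandomizing Scalar Linear Network Coding in Multicast Networks

Claude

*Autonomous unpublished manuscript*

**Abstract: Randomized network coding (RNC) needs no knowledge of the downstream network, and it works over a field whose size is polynomial in the number $N$ of edges. This paper shows that, for scalar linear codes, replacing the randomness by unique identifiers has an exponential cost. Let each encoding vector be an arbitrary deterministic function of the topology and identifiers upstream of its edge. Suppose that $Q\ge 3$ source symbols must reach every node of max-flow at least $R\ge Q$, in every acyclic network with identifiers in $\{1,\dots,N\}$. We prove that the field size $q$ must then satisfy $\log q=\Omega(\min\{\sqrt N,N/R\})$, whereas any $q\ge N$ suffices for $Q=2$. A nonconstructive upper bound shows that this is tight within a factor of order $\log N$ when $R\ge\max\{2Q,\sqrt N\}$. Both bounds extend to schemes with limited randomness. For fixed $3\le Q\le R$ and a fixed outage probability in $(0,1)$, a total of $(1+o(1))\log_2N$ shared random bits is necessary and sufficient for a field of polynomial size.**

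## I. INTRODUCTION

Linear network codes attain the max-flow bound for multicast [1][2][3]. A designer who knows the whole network can construct such a code over any field with at least as many elements as there are receivers [4]. Randomized network coding (RNC) [5] removes the need for a designer. Each node draws its own coefficients, and the packet headers tell the receivers which combinations they hold [6]. In a network with $N$ edges, a field of size at least $N^2/\epsilon$ keeps the outage probability at most $\epsilon$.

Chen and Kishore [7] considered two tradeoffs in the use of RNC. The first concerns nodes that can generate little randomness and are unsure of their downstream connectivity. The second concerns a source that transmits below capacity in order to gain reliability over a fixed field. Together they raise a basic question: can the randomness be removed altogether, perhaps at some cost in rate, while the field stays small?

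For two source symbols it can. Fragouli and Soljanin [8] gave deterministic decentralized codes for this case. Ho, Jaggi, Vyetrenko and Xia [9] studied codes whose coefficients depend on unique identifiers and on the upstream topology. Their deterministic design is efficient at rate two, but has exponential implementation complexity at general rates. Haeupler and Karger [10] derandomized RNC for broadcast in dynamic networks, using a larger field and an order-optimal number of rounds. To our knowledge, it was not known whether deterministic distributed coding of three symbols is possible over a field of size polynomial in $N$. Lower bounds for individual networks, such as those of [11][12], cannot settle this, because they also apply to centralized designs. The complexity lower bound in [9] concerns codes, including probabilistic ones, that are given no bound on the network size.

In this paper we answer the question in the negative for scalar linear codes. Every deterministic distributed scheme that delivers three symbols to all nodes of max-flow three needs a field of size $2^{\Omega(\sqrt N)}$. This holds even if the nodes know $N$, know everything upstream of them, and have unlimited computing power. Transmitting below capacity helps only when the margin is enormous: three symbols can be guaranteed over a field of polynomial size only if the receivers are promised a max-flow of $\Omega(N/\log N)$. The proof is an incidence argument in the projective plane.

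We then allow $\rho$ random bits in the entire network. The same lower bound holds with $N/2^\rho$ in place of $N$, and we complement it with an upper bound. The two bounds determine, to first order, how many random bits a field of polynomial size requires. When the max-flow is large and the rate is at most half of it, they also determine the optimal symbol length within a logarithmic factor.

Section II describes the model. Section III states the lower bound, and Section IV treats the tradeoff among randomness, rate and field size. Section V lists what remains open. The two theorems are proved in the Appendix.

## II. System Descriptions

### A. Networks and Linear Codes

All logarithms are to base two. Fix integers $Q\le R\le N$. A *network* is a directed acyclic graph with unit-capacity edges, in which every node can be reached from a source $\alpha$. Parallel edges are allowed. The edges have distinct identifiers (IDs) in $\{1,\dots,N\}$, and so do the nodes other than $\alpha$. We write $o(e)$ for the origin of an edge $e$.

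The source holds $\mathbf x\in\mathbb F^Q$, where $\mathbb F$ is a field. In a scalar linear code, edge $e$ carries $y_e=\mathbf g_e^{\mathrm T}\mathbf x$, where $\mathbf g_e\in\mathbb F^Q$ is its global encoding vector (GEV). Edges leaving $\alpha$ may have any GEV. All other edges must satisfy

$$\mathbf g_e\in\operatorname{span}\{\mathbf g_d: d\text{ enters }o(e)\}.\tag{1}$$

A *receiver* is a node that is joined to $\alpha$ by $R$ edge-disjoint directed paths. As in [7], an *outage* occurs if some receiver cannot decode, that is, if its incoming GEVs do not span $\mathbb F^Q$. The case $Q=R$ is transmission at capacity, and $Q<R$ is transmission below capacity.

### B. Distributed Coding Schemes

The *history* of an edge $e$ is the union of all directed paths that start at $\alpha$ and end with $e$, together with their edge and node IDs.

*Definition 2.1 (Distributed Scheme):* A *deterministic scheme* assigns a GEV to every possible history, so that (1) holds in every network. It is *outage-free* if no network has an outage. A *scheme with $\rho$ random bits* is a list of $2^\rho$ deterministic schemes over the same field. One of them is selected uniformly at random, independently of the network, and is used by all nodes.

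A scheme may be tailored to $N$, $Q$ and $R$, and need not be efficiently computable. A node may therefore inspect its incoming GEVs, discard dependent ones, decode and re-encode, and use any upstream information carried in the headers. The restriction is that there is no feedback from downstream. Private randomness is covered by letting $\rho$ count the bits allotted to all nodes together.

For comparison, we recall why $Q=2$ is easy; the idea is that of [8]. Take distinct field elements $\theta_1,\dots,\theta_N$. The source, and every node that can decode, uses the GEV $(1,\theta_e)$ on the edge with ID $e$. Any other node sees the same GEV $(1,\theta_d)$ on all of its incoming edges, and forwards it. Tracing backwards shows that every path to such a node uses edge $d$, so the node has max-flow one. Hence this scheme is outage-free over any field with at least $N$ elements.

## III. Performance Limits of Deterministic Network Coding

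### A. A Lower Bound on the Field Size

The *direction* of a nonzero GEV is the one-dimensional subspace that it spans. Define

$$\Psi(N,R)=\min\{\sqrt N,\;N/R\}.$$

The following theorem is our main result. Its constants are not optimized.

*Theorem 3.1:* Let $3\le Q\le R\le N$. Consider an outage-free deterministic scalar linear scheme over any field, and let $S$ be the number of distinct directions among its GEVs. Then

$$\log S\ge\frac{\Psi(N,R)}{840}-1.\tag{2}$$

If the field is $\mathbb F_q$, then

$$\log q\ge\frac{\Psi(N,R)}{1680}-1.\tag{3}$$

Both bounds remain true if the scheme need only succeed on networks that have a single receiver and in which every other node has at most two incoming edges.

*Proof:* See Appendix A. ∎

For fixed $R$, the theorem gives $q\ge2^{\Omega(\sqrt N)}$. Each network in the proof could be served by routing alone if its topology were known, so the entire cost comes from uncertainty about the downstream network. Compressing the GEVs does not remove this cost. By (2), any header that identifies the GEV of its packet, even up to a scalar, needs $\Omega(\sqrt N)$ bits in the worst case. For RNC with fixed rate and outage probability, $O(\log N)$ bits suffice.

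The proof views directions as points of a projective plane. It maintains many families of subnetworks, called *colors*, such that subnetworks of different colors can be placed in one network. Since a receiver could be attached to any $R$ of them, no line contains points of $R$ colors. We select one subnetwork from each of two colors and combine these two with the members of other colors. An incidence count shows that this multiplies the number of points in many colors by a constant factor. The step can be repeated $\Omega(\Psi(N,R))$ times before the IDs run out.

### B. Schemes with Limited Randomness

The bound persists when a small amount of randomness is available, even if the scheme is only asked to succeed with positive probability.

*Corollary 1:* Let $3\le Q\le R\le N$ and $N_\rho=\lfloor N/2^\rho\rfloor$. If a scalar linear scheme over $\mathbb F_q$ with $\rho$ random bits has outage probability less than one on every network, then

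$$\log q\ge\frac{\Psi(N_\rho,R)}{1680}-1.\tag{4}$$

*Proof:* The bound is trivial if $N_\rho<R$. Otherwise, suppose that it fails. Give each of the $2^\rho$ deterministic schemes its own set of $N_\rho$ IDs, with these sets disjoint. By Theorem 3.1, each scheme has an outage on some network that uses only its own IDs. Join these networks at the source. No history changes, so all $2^\rho$ schemes have an outage on the resulting network, a contradiction. □

## IV. RANDOMNESS-CAPACITY TRADEOFF OF DISTRIBUTED NETWORK CODING

We now bound the field size from above. The proof combines known ideas: the outage exponent $R-Q+1$ of RNC [13], a union bound over topologies as in [10], and Newman's method for reducing shared randomness [14]. It shows that a scheme exists, but does not construct it efficiently.

*Theorem 4.1:* Let $2\le Q\le R\le N$, let $\rho\ge0$ be an integer, let $0<\epsilon\le1$, and put $k=\lceil\epsilon2^\rho\rceil$. If $q$ is a prime power with

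$$(R-Q+1)\log q\ge\Big(\frac{3N}{k}+R+2\Big)\log N+\log\frac3\epsilon,\tag{5}$$

then some scalar linear scheme over $\mathbb F_q$ with $\rho$ random bits has outage probability less than $\epsilon$ on every network.

*Proof:* See Appendix B. ∎

Taking $\rho=0$ and $\epsilon=1$ gives an outage-free deterministic scheme with $\log q=O(N\log N/(R-Q+1))$. For large $R$ this nearly meets the lower bound, and the same is true for every amount of randomness.

*Corollary 2:* Suppose that $3\le Q\le R/2$ and $\sqrt{N_\rho}\le R\le N$. Let $q^*$ be the smallest field size for which a scalar linear scheme with $\rho$ random bits has outage probability less than $1/2$ on every network. There are absolute constants $c,C>0$ such that

$$c\Big(1+\frac{N_\rho}{R}\Big)\le\log q^*\le C\Big(1+\frac{N_\rho}{R}\Big)\log N.\tag{6}$$

*Proof:* Here $\Psi(N_\rho,R)=N_\rho/R$, so the lower bound follows from (4) and $\log q^*\ge1$. For the upper bound, apply (5) with $\epsilon=1/2$ and $q$ a power of two. We have $R-Q+1\ge R/2$ and $3N/k\le6(N_\rho+1)$. □

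In this range the two resources considered in [7] are interchangeable in our bounds: one more random bit has the same effect as doubling the max-flow. When the max-flow is fixed, the bounds give a threshold for the number of random bits.

*Corollary 3:* Fix $3\le Q\le R$ and $0<\epsilon<1$, and let $N\to\infty$. Consider scalar linear schemes whose outage probability is less than $\epsilon$ on every network.

1. With $\rho=\lceil\log N\rceil$, a field of size $N^{O(1)}$ suffices.
2. A field of size $N^{O(1)}$ requires $\rho\ge\log N-2\log\log N-O(1)$.
3. If $\rho\le(1-\gamma)\log N$ for a fixed $\gamma\in(0,1]$, then $\log q=\Omega(N^{\gamma/2})$.

*Proof:* In the first case $3N/k\le3/\epsilon$, so the right side of (5) is $O(\log N)$. For fixed $R$, (4) gives $N_\rho=O(\log^2q)$, which implies the other two statements. □

## V. Concluding Remarks and Future Works

For scalar linear codes without downstream knowledge, unique identifiers are a good substitute for randomness at rate two. From rate three onwards, at any fixed max-flow, they require a field of size exponential in a power of $N$. About $\log N$ shared random bits restore a field of polynomial size.

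Two questions remain open. First, for fixed $R$ our bounds place the optimal deterministic symbol length between $\Omega(\sqrt N)$ and $O(N\log N)$, and we have not closed this gap. Second, the lower bound uses the fact that two distinct points lie on only one line. This has no direct analogue when edges carry subspaces of higher dimension, and we make no claim about vector linear or nonlinear codes.

## Appendix

### A. Proof of Theorem 3.1

Keeping only the first three coordinates of every GEV preserves (1) and the absence of outages, and does not increase $S$. We may therefore assume that $Q=3$. Subspaces of $\mathbb F^3$ of dimensions one and two are called *points* and *lines*.

We first describe the networks used in the proof. Set aside $R$ edge IDs and one node ID for a test receiver. Group other IDs into disjoint *blocks*. Each block has three edge IDs and two node IDs, and its two nodes are called its *gate* and its *output*. *Modules* are networks defined recursively, each *headed* by a block $\lambda$:

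- A *leaf* consists of the third edge of $\lambda$, directed from $\alpha$ to the output of $\lambda$.
- Let $a$ and $b$ be compatible modules that do not use $\lambda$. The module $\lambda(a,b)$ is their union together with the three edges of $\lambda$. The first two edges lead from the outputs of $a$ and $b$ to the gate of $\lambda$. The third leads from this gate to the output of $\lambda$.

The output of a module is the output of its head block. Its *submodules* are itself and all modules used in its recursive construction. Two modules are *compatible* if every block used by both heads the same submodule in both.

A union of pairwise compatible modules is a network. In this network, the history of the last edge of a module $a$ is $a$ itself. That edge therefore has a GEV $\mathbf g(a)$ that depends only on $a$. An output has only one incoming edge, so every edge leaving the output of $a$ has a multiple of $\mathbf g(a)$ as its GEV. By (1),

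$$\mathbf g(\lambda(a,b))\in\operatorname{span}\{\mathbf g(a),\mathbf g(b)\}.\tag{7}$$

When $\mathbf g(a)\ne\mathbf 0$, we write $[a]$ for the point that it spans. The absence of outages will be used through the following lemma.

*Lemma A.1:* Let $a_1,\dots,a_R$ be pairwise compatible modules. Suppose that each $a_r$ contains a path from $\alpha$ to its output, and that these $R$ paths are edge-disjoint. Then $\mathbf g(a_1),\dots,\mathbf g(a_R)$ span $\mathbb F^3$.

*Proof:* Take the union of the modules, and join each of their outputs to the test receiver by one edge. This node has max-flow $R$, so its incoming GEVs span $\mathbb F^3$. These GEVs are multiples of the $\mathbf g(a_r)$. All other nodes have at most two incoming edges, so the network is of the restricted form in the theorem. □

A *configuration* consists of a set of *colors* and, for each color $i$, a nonempty set $\mathcal T_i$ of modules and a set $\Lambda_i$ of blocks, with the following properties.

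- **(C1)** Modules of different colors are compatible.
- **(C2)** The sets $\Lambda_i$ are pairwise disjoint. Each module in $\mathcal T_i$ contains a path from $\alpha$ to its output whose edges all belong to blocks in $\Lambda_i$.
- **(C3)** The modules in each $\mathcal T_i$ have nonzero GEVs and pairwise distinct points.

Modules of the same color need not be compatible. This is what allows $\mathcal T_i$ to become exponentially large while using few IDs. By (C1), (C2) and Lemma A.1,

$$\text{every line contains points of fewer than }R\text{ colors.}\tag{8}$$

A block is *fresh* if it belongs to no $\Lambda_i$ and is used by no module of the configuration. The next lemma is the main step.

*Lemma A.2:* Let $m\ge28R$. Consider a configuration with at least $3m$ colors and a set $\Phi$ of $m$ fresh blocks. We can delete two colors and update the others, using no new blocks outside $\Phi$, so that:

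- the result is a configuration;
- no remaining set $\mathcal T_i$ decreases in size;
- the sum of $\log|\mathcal T_i|$ over the remaining colors increases by at least $m/2$.

*Proof:* Write $M_i=|\mathcal T_i|$. Let $I$ be a set of $m$ colors with the smallest values of $M_i$. Let $J$ and $J'$ be two further disjoint sets of $m$ colors each. Then $M_i\le M_j$ for all $i\in I$ and $j\in J\cup J'$.

Choose $i\in I$, $j\in J$ and $\lambda\in\Phi$ uniformly and independently. Then choose $a\in\mathcal T_i$ and $b\in\mathcal T_j$ uniformly and independently. We bound the probabilities of two undesirable events, and then count the new points.

1\) *Degenerate triples.* Call $(a,b,\lambda)$ *degenerate* if $\mathbf g(\lambda(a,b))$ is a multiple, possibly zero, of $\mathbf g(a)$ or of $\mathbf g(b)$.

Fix $i$ and $a$. Mark a pair $(j,\lambda)\in J\times\Phi$ if there is some $b\in\mathcal T_j$ for which $\mathbf g(\lambda(a,b))$ is a multiple of $\mathbf g(a)$. Suppose that there were $R$ marked pairs $(j_r,\lambda_r)$ with distinct colors and distinct blocks, and let $b_r$ be the corresponding modules. The modules $\lambda_r(a,b_r)$ would be pairwise compatible. The paths given by (C2) in the $b_r$, extended through the blocks $\lambda_r$, would be edge-disjoint. Yet all $R$ GEVs would be multiples of $\mathbf g(a)$, contrary to Lemma A.1.

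The set $J\times\Phi$ splits into $m$ perfect matchings, each containing fewer than $R$ marked pairs. Hence at most a fraction $R/m$ of the pairs are marked. The same argument, with $b$ fixed and $I$ in place of $J$, handles multiples of $\mathbf g(b)$. Therefore

$$\Pr[\text{degenerate}]\le 2R/m.\tag{9}$$

By (7), if a triple is not degenerate, then $[a]$, $[b]$ and $[\lambda(a,b)]$ are three distinct points on one line.

2\) *Crowded pairs.* For a line $\ell$ and a color $t$, let $n_t(\ell)$ be the number of modules in $\mathcal T_t$ whose point lies on $\ell$. Define

$$w_t(\ell)=\frac{n_t(\ell)}{M_t},\qquad h_t(\ell)=\begin{cases}w_t(\ell)^2,&n_t(\ell)\ge2,\\0,&\text{otherwise.}\end{cases}$$

Two distinct points lie on exactly one line, and $n^2\le2n(n-1)$ for $n\ge2$. By (C3),

$$\sum_\ell h_t(\ell)\le\frac{2}{M_t^2}\sum_\ell n_t(\ell)\big(n_t(\ell)-1\big)\le2.\tag{10}$$

Call $(a,b)$ *crowded* if $[a]\ne[b]$ and the line $\ell$ through these points satisfies

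$$\max\{w_i(\ell),w_j(\ell)\}\ge2/M_i.\tag{11}$$

Since $M_j\ge M_i$, a color that attains the maximum in (11) has at least two points on $\ell$. Thus (11) implies $w_i(\ell)w_j(\ell)\le h_i(\ell)+h_j(\ell)$.

Given $i$ and $j$, the probability that both $[a]$ and $[b]$ lie on $\ell$ is $w_i(\ell)w_j(\ell)$. This is zero unless both colors occur on $\ell$. By (8), each color belongs to fewer than $R$ such pairs of colors on a given line. Using (10), we obtain

$$\Pr[\text{crowded}]\le\frac{R}{m^2}\sum_{t\in I\cup J}\sum_\ell h_t(\ell)\le\frac{4R}{m}.\tag{12}$$

3\) *Counting new points.* Call $(a,b,\lambda)$ *good* if it is not degenerate and $(a,b)$ is not crowded. Let

$$P(i,\lambda,b)=\{[\lambda(a,b)]:a\in\mathcal T_i,\ (a,b,\lambda)\text{ is good}\}.$$

Each point $p$ of this set comes from only one good triple. Indeed, $p\ne[b]$, so $p$ and $[b]$ determine the line $\ell$ containing $[a]$. The failure of (11) then gives $n_i(\ell)=1$. By (9) and (12),

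$$\mathrm E\left[\frac{|P(i,\lambda,b)|}{M_i}\right]=\Pr[\text{good}]\ge1-\frac{6R}{m}.\tag{13}$$

Independently of the previous choices, choose $j'\in J'$ uniformly and then $b'\in\mathcal T_{j'}$ uniformly. The same definitions apply, and (13) holds for $b'$ as well.

To bound the overlap of the two sets, fix $i$, $\lambda$ and a point $p$. Suppose that $p\in P(i,\lambda,b')$. Then there is an $a\in\mathcal T_i$ with $[a]\ne p$ such that the line $\ell_a$ through $[a]$ and $p$ contains $[b']$ and satisfies $w_{j'}(\ell_a)<2/M_i$. For a given $a$, fewer than $R$ colors occur on $\ell_a$. This event therefore has probability at most $(R/m)(2/M_i)$. Summing over the $M_i$ choices of $a$ gives

$$\Pr[p\in P(i,\lambda,b')]\le2R/m.\tag{14}$$

Define

$$X=\frac{|P(i,\lambda,b)\cup P(i,\lambda,b')|}{M_i}\in[0,2].$$

The module $b'$ is independent of $(i,\lambda,b)$, and $|P(i,\lambda,b)|\le M_i$. Hence (13) and (14) give

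$$\mathrm E[X]\ge2\Big(1-\frac{6R}m\Big)-\frac{2R}m\ge\frac32.\tag{15}$$

4\) *Updating the configuration.* We may generate $\lambda$ as $\pi(i)$, where $\pi:I\to\Phi$ is an independent uniformly random bijection. By (15), we can fix $\pi$, $j$, $b$, $j'$ and $b'$ so that the resulting values $X_i$ of $X$ satisfy $\sum_{i\in I}X_i\ge3m/2$.

Delete the colors $j$ and $j'$. For each $i\in I$ with $X_i>1$, add $\pi(i)$ to $\Lambda_i$. Replace $\mathcal T_i$ by a set containing one module of the form $\pi(i)(a,b)$ or $\pi(i)(a,b')$ for each point of $P(i,\pi(i),b)\cup P(i,\pi(i),b')$. Leave the other colors unchanged.

Property (C3) holds by construction. For (C2), extend the path in $a$ by the first and third edges of $\pi(i)$. For (C1), take modules of two different remaining colors. Apart from their new head blocks, if any, they consist of old modules of those two colors and of $b$ or $b'$. These old modules have four different colors, so they are pairwise compatible. The new head blocks are fresh and distinct, so (C1) is preserved.

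Finally, $\log\max\{1,x\}\ge x-1$ on $[0,2]$. The sum of the logarithms of the set sizes therefore increases by

$$\sum_{i\in I}\log\max\{1,X_i\}\ge\sum_{i\in I}(X_i-1)\ge\frac m2.\qquad\square$$

We can now prove the theorem. Put

$$m=\max\{28R,\lceil\sqrt N\,\rceil\},\qquad T=\Big\lfloor\frac N{3m}\Big\rfloor-7,\qquad G=3m+2T.$$

Then $N/m\ge\Psi(N,R)/28$ and $T\le m$. The network of $R$ parallel edges shows that $S\ge1$. If $T\le0$, the right side of (2) is negative and (2) is trivial. Assume that $T\ge1$.

Since $3m(T+6)+R\le N$, there are enough IDs for the test receiver and $m(T+6)$ blocks. Use $G+R\le6m$ blocks to form leaves. By Lemma A.1, fewer than $R$ of these leaves have a zero GEV. Choose $G$ leaves with nonzero GEVs. Give each its own color, with $\Lambda_i$ consisting of its block. This is a configuration in which every $\mathcal T_i$ has size one.

At least $mT$ blocks are still unused, and each application of Lemma A.2 deletes two colors. We can therefore apply the lemma $T$ times. The increases of the quantities $\log|\mathcal T_i|$, summed over all steps and colors, total at least $Tm/2$. By (C3), the increases for any one color total at most $\log S$, whether or not that color is later deleted. As $G\le5m$,

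$$\log S\ge\frac{Tm}{2G}\ge\frac T{10}\ge\frac{N}{30m}-1\ge\frac{\Psi(N,R)}{840}-1.$$

This proves (2). Over $\mathbb F_q$ there are $q^2+q+1\le2q^2$ points, which gives (3). ∎

### B. Proof of Theorem 4.1

A *table* specifies a vector $\mathbf a_e\in\mathbb F_q^Q$ for each edge ID $e$, and a scalar $f_{d,e}\in\mathbb F_q$ for each ordered pair of edge IDs. It defines a deterministic scheme: if $e$ leaves $\alpha$, then $\mathbf g_e=\mathbf a_e$, and otherwise $\mathbf g_e=\sum_df_{d,e}\mathbf g_d$, summed over the edges $d$ entering $o(e)$. A uniformly random table is ordinary RNC. The exponent in the next lemma is known [13]; we include a short proof of the form that we need.

*Lemma A.3:* On any fixed network, a uniformly random table has outage probability at most $p=N^{R+2}q^{-(R-Q+1)}$.

*Proof:* Fix a receiver and $R$ edge-disjoint paths to it. If the receiver cannot decode, then some nonzero message $\mathbf x$ makes all of its incoming symbols zero. Up to scaling, there are at most $2q^{Q-1}$ nonzero messages.

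Fix one such message. If all incoming symbols are zero, then each path has a first edge $e_r$ with $y_{e_r}=0$. There are at most $N^R$ choices for $(e_1,\dots,e_R)$. Fix a choice, and reveal the coefficients edge by edge in topological order. If $e_r$ leaves the source, or if its predecessor on the path carries a nonzero symbol, then $y_{e_r}$ is uniform given everything revealed earlier. The fixed choice thus occurs with probability at most $q^{-R}$.

There are at most $N$ receivers. The outage probability is therefore at most $2N^{R+1}q^{Q-1-R}\le p$. □

Now draw $2^\rho$ independent uniformly random tables. By (5), $p\le(\epsilon/3)N^{-3N/k}$. On a fixed network, the probability that at least $k$ of the tables have an outage is at most

$$\binom{2^\rho}{k}p^k<\Big(\frac{3\cdot2^\rho p}{k}\Big)^k\le\Big(\frac{3p}{\epsilon}\Big)^k\le N^{-3N}.$$

A network is specified by stating, for each edge ID, either its two endpoints or that it is absent. Hence there are at most $(N^2+N+1)^N\le N^{3N}$ networks. By the union bound, there is a list of $2^\rho$ tables of which at most $k-1<\epsilon2^\rho$ have an outage on any one network. This list is the required scheme. ∎
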